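# Optimal Inference for Penalized Machine Learning Model Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set for the risk minimizer of a machine learning model is commonly formed from the parameters whose empirical risk is nearly minimal. In this paper, we determine how far this construction can be improved for convex Lipschitz losses with an arbitrary quadratic penalty. The width of a set is measured by the largest excess risk of its members. For every penalty, dimension and sample size $m$, we find up to constant factors both the smallest width of any valid confidence set and the smallest width of a valid sublevel set of the empirical risk. The two can differ by a factor of order $m^{1/4}$, and never by more. The optimal width is always attained by the almost stationary points of the empirical risk. We also show that strong convexity does not give fast rates for inference: in high dimension, the empirical risk minimizer has excess risk $O(1/m)$, while every valid set has width at least of order $m^{-1/2}$.

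## 1. Introduction

Training a model produces one parameter with small risk. Inference asks for a set that contains the optimal parameter with a prescribed probability, and such a set is most useful when all of its members are nearly optimal. Dey and Williams (2023) obtain both properties from the $\varepsilon$-almost empirical risk minimizers ($\varepsilon$-AERMs). On the event that the empirical risk is uniformly within $\varepsilon/2$ of the risk, this set contains every risk minimizer, and none of its members has excess risk above $2\varepsilon$. They leave open questions about power, tighter calibration, and models without uniform learnability.

Related methods choose the threshold differently but keep the shape of the set. These include generalized inferential models (Cella and Martin, 2022) and generalized universal inference (Dey et al., 2024). Takatsu and Kuchibhotla (2025) use sample splitting, with or without studentization, to obtain coverage in any dimension, and they bound the diameters of the resulting sets. For finite parameter spaces, Kim and Ramdas (2025) prove matching upper and lower bounds on separation rates.

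The excess risk of AERMs has also been studied in stochastic convex optimization. Shalev-Shwartz et al. (2009) show that under strong convexity the exact empirical risk minimizer (ERM) has excess risk $O(1/m)$, whereas an $\varepsilon$-AERM can have excess risk of order $\sqrt\varepsilon$. Feldman (2016) shows that uniform convergence in dimension $d$ is no faster than $\min\{1,\sqrt{d/m}\}$. Carmon et al. (2024) show that AERMs nevertheless attain $d/m+m^{-1/2}$ up to a logarithm, and Burla and Livni (2026) show that all ERMs can fail when $d$ is proportional to $m$. These lower bounds concern empirical risk minimization, so they leave a question open: how narrow can an arbitrary valid confidence set be, and does some set of AERMs achieve that width?

We answer this question for convex 1-Lipschitz losses with a quadratic penalty whose eigenvalues are $\lambda_1\le\dots\le\lambda_d$. Put $r_j=(1+\sqrt m\,\lambda_j)^{-1}$ and

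$$
W=\frac{r_1}{\sqrt m}+\frac1m\Big(\sum_{j\le \min(m,d)} j\,r_j^2\Big)^{1/2},
\qquad
\widetilde W=\frac{r_1}{\sqrt m}+\frac1m\Big(\sum_{j\le \min(m,d)} j\,r_1r_j\Big)^{1/2}.
$$

The idea behind these formulas is that $r_j$ is the distance by which sampling noise can move the minimizer along coordinate $j$. A set of AERMs has only one tolerance, which must be large enough for the flattest coordinate. Along coordinate $j$ it can then extend to distance $\sqrt{r_1r_j}$, and in high dimension this extra room contains parameters that overfit.

At any fixed confidence level, we prove the following.

- Every valid confidence set has worst-case width at least of order $W$.
- The almost stationary points of the empirical risk attain this width. Their calibration depends on neither the dimension nor the penalty.
- The best width of a valid set of AERMs is of order $\widetilde W$, even if the tolerance is chosen from the data. The lower bound extends to the inferential-model and sample-splitting constructions above.
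- We always have $\widetilde W\le 2\min\{\sqrt W,\ m^{1/4}W\}$. A ridge penalty with an unpenalized intercept attains both bounds up to constants.

For $d\ge m$, where uniform convergence guarantees only constant width, the rates include the following.

| Penalty | Point estimate | Best confidence set | Best set of AERMs |
|---|---|---|---|
| $\lambda_j=1$ | $m^{-1}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\lambda_1=0$, otherwise $\lambda_j=1$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/4}$ |
| $\lambda_j=\sqrt j$ | $m^{-1}$ | $m^{-1}$ | $m^{-3/4}$ |

Section 2 sets up the problem. Section 3 constructs the confidence set, proves the upper bounds, and works out examples. Section 4 proves the lower bounds, Section 5 applies them to other methods, and Section 6 discusses what remains open.

## 2. The Penalized Learning Problem

Let $\Theta$ be the closed Euclidean unit ball of $\mathbb R^d$. As usual in stochastic convex optimization, we identify an observation with its loss: a convex 1-Lipschitz function $f$ on $\Theta$, normalized so that $f(0)=0$. The formula $\inf_{\vartheta\in\Theta}\{f(\vartheta)+\|\cdot-\vartheta\|\}$ extends $f$ to a convex 1-Lipschitz function on $\mathbb R^d$.

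Fix $0\le\lambda_1\le\dots\le\lambda_d$. Let $\psi(\theta)=\frac12\sum_j\lambda_j\theta_j^2$ on $\Theta$, and $\psi=+\infty$ elsewhere. Every positive semidefinite quadratic penalty has this form after a rotation. For a distribution $\mathcal D$ and a sample $S=(f_1,\dots,f_m)\sim\mathcal D^m$, write

$$
\ell(\theta,f)=f(\theta)+\psi(\theta),\qquad R(\theta)=\mathrm E\,\ell(\theta,f),\qquad \widehat R_S(\theta)=\frac1m\sum_{i=1}^m\ell(\theta,f_i).
$$

The penalty is thus part of the risk. In the notation of Dey and Williams,

$$
\Theta_0^w=\{\theta: R(\theta)\le\min R+w\},\qquad \widehat\Theta_S^\varepsilon=\{\theta:\widehat R_S(\theta)\le\min\widehat R_S+\varepsilon\}.
$$

Throughout, $m\ge9$, $0<\alpha\le1/4$ and $N=\lfloor\log_2m\rfloor$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Probability spaces are taken to be complete.

**Definition 1.** A *procedure* is a measurable, possibly randomized, map from samples to sets $\mathcal C(S)\subseteq\Theta$. It is *valid* if $\Pr[\theta_0\in\mathcal C(S)]\ge1-\alpha$ for every $\mathcal D$ and every $\theta_0\in\Theta_0^0$. It has *width at most $w$* if $\Pr[\mathcal C(S)\subseteq\Theta_0^w]\ge1-\alpha$ for every $\mathcal D$.

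Our upper bounds cover all risk minimizers simultaneously. Our lower bounds use only finitely supported distributions with a unique risk minimizer.

**Definition 2.** For $a_1\ge\dots\ge a_d>0$, extended by $a_j=0$ for $j>d$, let

$$
\Gamma(a)=\frac1m\Big(\sum_{j=1}^m j\,a_j^2\Big)^{1/2},\qquad U(a)=\Big(\sum_{k=0}^N4^ka_{2^k}^2\Big)^{1/2}.
$$

With $\tilde r_j=\sqrt{r_1r_j}$, we have $W=r_1/\sqrt m+\Gamma(r)$ and $\widetilde W=r_1/\sqrt m+\Gamma(\tilde r)$. Grouping indices into dyadic blocks gives

$$
U(a)/2\le m\,\Gamma(a)\le2\,U(a). \tag{1}
$$

We use the Bregman decomposition of Carmon et al. (2024). Fix a risk minimizer $\theta_0$. Every subgradient of $\mathrm Ef$ is the mean of a measurable selection of subgradients of $f$ (Bertsekas, 1973). Hence we can choose $g_f\in\partial f(\theta_0)$ with $-\mathrm Eg_f\in\partial\psi(\theta_0)$. Writing $\Delta=\theta-\theta_0$, define

$$
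B_f(\theta)=f(\theta)-f(\theta_0)-\langle g_f,\Delta\rangle,\qquad B_\psi(\theta)=\psi(\theta)-\psi(\theta_0)+\langle \mathrm Eg_f,\Delta\rangle.
$$

The function $B_f$ is nonnegative and 2-Lipschitz, and $B_\psi(\theta)\ge\frac12\sum_j\lambda_j\Delta_j^2$. Let $\widehat B_S=m^{-1}\sum_iB_{f_i}$ and $\xi=m^{-1}\sum_ig_{f_i}-\mathrm Eg_f$. Then

$$
\begin{aligned}
R(\theta)-R(\theta_0)&=\mathrm EB_f(\theta)+B_\psi(\theta),\\
\widehat R_S(\theta)-\widehat R_S(\theta_0)&=\widehat B_S(\theta)+B_\psi(\theta)+\langle\xi,\Delta\rangle.
\end{aligned}\tag{2}
$$

> **Remark 3.** By stability, the ERM has expected generalization gap and expected excess risk $O(1/(\lambda_1m))$ (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Adding a ridge term of strength $m^{-1/2}$ when $\lambda_1<m^{-1/2}$ gives a point estimate with expected excess risk $O(r_1/\sqrt m)$ in all cases. The term $\Gamma(r)$ is therefore the additional cost of inference. The penalty cancels in $R-\widehat R_S$, so it does not improve the rate of uniform convergence.

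## 3. Inference from Almost Stationary Points

We change the definition of an AERM by making the tolerance proportional to distance.

**Definition 4.** The set of *$\kappa$-almost stationary points* is

$$
\widehat\Sigma_S^\kappa=\{\theta\in\Theta:\ \widehat R_S(\theta)\le\widehat R_S(\vartheta)+\kappa\|\theta-\vartheta\|\ \text{ for all }\vartheta\in\Theta\}.
$$

This is the condition in Ekeland's (1974) variational principle. By the subdifferential sum rule, it holds exactly when $\partial\widehat R_S(\theta)$ contains a vector of norm at most $\kappa$. The set therefore inverts a score test, which is a classical idea, and its coverage is easy to prove. The work lies in bounding its width, for which we need three lemmas.

Call a sequence of nonempty finite sets $M_0,\dots,M_N\subset\mathbb R^d$ *$L$-admissible* if $\log|M_k|\le L2^k$ for each $k$. Let $Q_k$ be the projection onto the coordinates $j>2^k$. The first lemma says that it suffices to approximate these coordinates at stage $k$.

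**Lemma 5.** *Let $(T_k)$ be $L$-admissible, let $x_0\in\mathbb R^d$, and let $\rho>0$. There is a $(2L+C)$-admissible sequence $(M_k)$ such that, whenever $\|x-x_0\|\le\rho$ and $0\le k\le N$,*

$$
\operatorname{dist}(x,M_k)\le3\rho\,8^{-k}+\sum_{l=0}^k8^{l-k}\operatorname{dist}(Q_lx,Q_lT_l).
$$

*Proof.* Work first in the kernel of $Q_k$, which has dimension at most $2^k$. For $0\le i<4k$, take a $(\rho2^{-i}/16)$-net of the ball of radius $\rho2^{-i}$ with at most $33^{2^k}$ points. Let $G_k$ be the union of these nets and $\{0\}$. Then $\log|G_k|\le C2^k$, and every $y$ in the kernel with $\|y\|\le\rho$ lies within $\|y\|/8+\rho16^{-k}$ of $G_k$.

Put $M_{-1}=\{x_0\}$ and

$$
M_k=M_{k-1}\cup\big((I-Q_k)M_{k-1}+G_k+Q_kT_k\big).
$$

Since $|M_k|\le|M_{k-1}|(1+|G_k||T_k|)$, the sequence is $(2L+C)$-admissible. The distances $\eta_k=\operatorname{dist}(x,M_k)$ are at most $\rho$, and so

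$$
\eta_k\le\eta_{k-1}/8+\rho16^{-k}+\operatorname{dist}(Q_kx,Q_kT_k).
$$

Iterating this inequality proves the claim. ∎

When $\Phi$ is the identity, the next lemma is a form of the classical chaining bound for ellipsoids (Talagrand, 2014). We need the bound to survive the insertion of a nonlinear map.

**Lemma 6.** *There is a universal constant $L_0$ with the following property. Let $a_1\ge\dots\ge a_d>0$ and $A=\operatorname{diag}(\sqrt{a_j})$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz, and let $K=\{A\Phi(Ag):\|g\|\le s\}$ for some $s>0$. Then some $L_0$-admissible sequence satisfies*

$$
\sup_{\theta\in K}\sum_{k=0}^N2^k\operatorname{dist}(\theta,M_k)\le Cs\,m\,\Gamma(a).
$$

*Proof.* Replacing $\Phi$ by $\Phi(s\,\cdot)/s$ and rescaling, we may assume $s=1$. Put $b_k=\sqrt{a_{2^k}}$ and $u_k=2^kb_k^2$, so that $\sum_ku_k^2=U(a)^2$.

Apply Lemma 5 with $T_k=\{0\}$, $x_0=0$ and $\rho=b_0$, and call the resulting sequence $(Y_k)$. Apply it again with $T_k=A\Phi(Y_k)$, $x_0=A\Phi(0)$ and $\rho=a_1$. The resulting sequence $(M_k)$ is admissible with a universal constant.

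Fix $\theta=A\Phi(Ag)$ with $\|g\|\le1$. Then $\|Ag\|\le b_0$ and $\|\theta-A\Phi(0)\|\le a_1$, as the two applications require. For $i<N$, let $\gamma_i$ be the norm of $g$ on the coordinates $2^i<j\le2^{i+1}$, and let $\gamma_N=\|Q_Ng\|$. We have $\sum_i\gamma_i^2\le1$ and $\|Q_lAg\|\le\sum_{i=l}^Nb_i\gamma_i$. The first application therefore gives

$$
\operatorname{dist}(Ag,Y_k)\le3b_08^{-k}+\frac87\sum_{i=0}^N8^{-(k-i)_+}b_i\gamma_i.
$$

Since $\|Q_kA\|\le b_k$ and $\Phi$ is 1-Lipschitz, $\operatorname{dist}(Q_k\theta,Q_kA\Phi(Y_k))\le b_k\operatorname{dist}(Ag,Y_k)$. The second application now gives

$$
\begin{aligned}
\sum_k2^k\operatorname{dist}(\theta,M_k)
&\le4a_1+\frac43\sum_k2^kb_k\operatorname{dist}(Ag,Y_k)\\
&\le Ca_1+C\sum_{k,i}8^{-(k-i)_+}\,2^kb_kb_i\,\gamma_i.
\end{aligned}
$$

Because $2^kb_kb_i=2^{(k-i)/2}\sqrt{u_ku_i}$, the double sum is at most

$$
\sum_{k,i}2^{-|k-i|/2}\,\frac{u_k+u_i}{2}\,\gamma_i\le6\,U(a).
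$$

The last step uses Cauchy–Schwarz and the fact that the symmetric matrix $(2^{-|k-i|/2})$ has row sums, and hence operator norm, below 6. Finally $a_1\le U(a)$, and (1) completes the proof. ∎

The third lemma converts such approximations into a one-sided comparison of means.

**Lemma 7.** *Let $B:\mathbb R^d\to[0,\infty)$ be a random 2-Lipschitz function, and let $\widehat B$ be the average of $n\ge m/2$ independent copies. Let $K$ be a fixed set on which $B\le b$. Suppose that an $L_0$-admissible sequence satisfies $\sum_k2^k\operatorname{dist}(\theta,M_k)\le G$ on $K$. Then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\mathrm EB(\theta)\le8\widehat B(\theta)+C\,\frac{tb+G}{m}\qquad\text{for all }\theta\in K.
$$

*Proof.* Let $s_i=b2^{-i}$ for $i\ge1$. The sum $\sum_is_i\mathbf 1[x>s_i]$ is at most $2x$ for all $x\ge0$, and at least $x$ for $0\le x\le b$.

Write $P$ and $\widehat P$ for true and empirical probabilities. For a fixed event $E$, the Chernoff bound $\Pr[\widehat P(E)<P(E)/2]\le e^{-nP(E)/8}$ shows that $P(E)\le2\widehat P(E)+8x/n$ with probability at least $1-e^{-x}$. Apply this to $E=\{B(y)>3s_i/4\}$ with $x=L_02^k+k+i+t$, for every $k\le N$, $y\in M_k$ and $i\ge1$. By a union bound, all these inequalities hold with probability at least $1-e^{-t}$.

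On that event, fix $\theta\in K$ and let $\eta_k=\operatorname{dist}(\theta,M_k)$. Let $k(i)$ be the least $k\le N$ with $8\eta_k\le s_i$, if there is one. Passing from $\theta$ to its nearest point in $M_{k(i)}$ changes $B$ by at most $s_i/4$. Hence

$$
P[B(\theta)>s_i]\le2\widehat P[B(\theta)>s_i/2]+C\,(2^{k(i)}+i+t)/m.
$$

Multiply by $s_i$ and sum over the indices for which $k(i)$ exists. The empirical terms contribute at most $8\widehat B(\theta)$, and $\sum_is_i(i+t)\le3tb$. The indices with $k(i)=k\ge1$ have $s_i<8\eta_{k-1}$, so their values of $s_i$ sum to at most $16\eta_{k-1}$. It follows that $\sum_is_i2^{k(i)}\le b+32G$.

The remaining indices have $s_i<8\eta_N$. Bounding their probabilities by one, they contribute at most $16\eta_N\le32G/m$. Since $\mathrm EB(\theta)\le\sum_is_iP[B(\theta)>s_i]$, the lemma follows. ∎

We can now bound both confidence sets.

**Theorem 8.** *Let $\tau=1+\sqrt{2\log(4/\alpha)}$, $\kappa=\tau/\sqrt m$ and $\varepsilon=4\tau^2r_1/\sqrt m$. For every $\mathcal D$, with probability at least $1-\alpha$,*

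$$
\Theta_0^0\subseteq\widehat\Sigma_S^\kappa\subseteq\widehat\Theta_S^\varepsilon,\qquad
\widehat\Sigma_S^\kappa\subseteq\Theta_0^{C\tau^2W},\qquad
\widehat\Theta_S^\varepsilon\subseteq\Theta_0^{C\tau^2\widetilde W}.
$$

*Proof.* Put $t=\log(4/\alpha)$, so that $1\le t\le\tau^2$. We have $\mathrm E\|\xi\|\le m^{-1/2}$, and changing one observation changes $\|\xi\|$ by at most $2/m$. By McDiarmid's inequality, $\|\xi\|\le\kappa$ outside an event of probability $e^{-t}$. We use this bound whenever we invoke (2).

*Coverage.* By (2), $B_\psi$ and $\mathrm EB_f$ vanish on $\Theta_0^0$. By nonnegativity, continuity and separability, $\widehat B_S$ almost surely vanishes on all of $\Theta_0^0$. For $\theta\in\Theta_0^0$ and $\vartheta\in\Theta$, (2) then gives

$$
\widehat R_S(\vartheta)-\widehat R_S(\theta)\ge\langle\xi,\vartheta-\theta\rangle\ge-\kappa\|\vartheta-\theta\|.
$$

Thus $\Theta_0^0\subseteq\widehat\Sigma_S^\kappa$.

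Next we claim that

$$
\kappa x\le\lambda_1x^2/4+\varepsilon\qquad\text{for }0\le x\le2. \tag{3}
$$

Indeed, $\varepsilon\ge2\kappa$ if $\sqrt m\lambda_1\le1$, and $\varepsilon\ge\kappa^2/\lambda_1$ otherwise. If $\theta\in\widehat\Sigma_S^\kappa$, then strong convexity and (3) give

$$
\widehat R_S(\vartheta)\ge\widehat R_S(\theta)-\kappa\|\vartheta-\theta\|+\tfrac{\lambda_1}2\|\vartheta-\theta\|^2\ge\widehat R_S(\theta)-\varepsilon.
$$

Thus $\widehat\Sigma_S^\kappa\subseteq\widehat\Theta_S^\varepsilon$.

*Localization.* Let $\theta\in\widehat\Theta_S^\varepsilon$. By (2) and (3), $\widehat B_S(\theta)+B_\psi(\theta)\le2\varepsilon+B_\psi(\theta)/2$. Therefore

$$
\widehat B_S(\theta)\le2\varepsilon,\qquad B_\psi(\theta)\le4\varepsilon. \tag{4}
$$

In particular, $\sqrt m\sum_j\lambda_j\Delta_j^2\le32\tau^2r_1$. The same bound holds for $\|\Delta\|^2$: this is immediate if $\sqrt m\lambda_1>1$, and otherwise $\|\Delta\|^2\le4\le8r_1$. Adding the two bounds gives $\sum_j\Delta_j^2/r_j\le64\tau^2r_1$. So $\widehat\Theta_S^\varepsilon$ lies in the nonrandom ellipsoid

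$$
\mathcal E=\{\theta_0+\operatorname{diag}(\tilde r)\,g:\|g\|\le8\tau\}.
$$

On $\mathcal E$ we have $B_f\le b:=16\tau r_1$. If $\tau>\sqrt m$, then $b\le4\varepsilon$, and both width bounds follow from (2) and (4). We may therefore assume $\tau\le\sqrt m$, which gives $tb/m\le4\varepsilon$.

*Width of the AERMs.* Apply Lemma 6 to $\mathcal E$, with $a=\tilde r$ and $\Phi$ a translation, and then apply Lemma 7. Outside an event of probability $e^{-t}$,

$$
\mathrm EB_f(\theta)\le8\widehat B_S(\theta)+C\varepsilon+C\tau\Gamma(\tilde r)\qquad\text{for all }\theta\in\mathcal E.
$$

With (2) and (4), this proves the last inclusion of the theorem.

*Width of the almost stationary points.* For $J\subset\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, let $S_J$ be the corresponding subsample and let $K_J=\mathcal E\cap\widehat\Sigma_{S_J}^{4\kappa}$.

We first show that Lemma 6 applies to $K_J$. Let $F_J$ equal $|J|^{-1}\sum_{i\in J}f_i$ on $\Theta$ and $+\infty$ elsewhere, and let $A=\operatorname{diag}(\sqrt{r_j})$. For $\theta\in K_J$, choose $\zeta\in\partial\widehat R_{S_J}(\theta)$ with $\|\zeta\|\le4\kappa$. The vector $g=\sqrt m\,\zeta+\theta$ satisfies

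$$
\|g\|\le5\tau,\qquad g\in\sqrt m\,\partial F_J(\theta)+A^{-2}\theta.
$$

Put $x=A^{-1}\theta$ and $H=\sqrt m\,F_J\circ A$. The inclusion becomes $Ag\in x+\partial H(x)$. This says that $x=\Phi(Ag)$, where $\Phi$ is the proximal map of $H$. The proximal map of a closed proper convex function is 1-Lipschitz (Moreau, 1965). Thus $K_J\subseteq\{A\Phi(Ag):\|g\|\le5\tau\}$, and $\Phi$ depends only on $S_J$.

Call $J$ *good* if

$$
\mathrm EB_f(\theta)\le8\widehat B_{S_{J^c}}(\theta)+C\varepsilon+C\tau\Gamma(r)\qquad\text{for all }\theta\in K_J. \tag{5}
$$

Conditioning on $S_J$ and applying Lemmas 6 and 7 shows that each $J$ is good with probability at least $1-e^{-t}$. By Markov's inequality, at least half of all $J$ are good, outside an event of probability $2e^{-t}$.

Fix such a sample and any $\theta\in\widehat\Sigma_S^\kappa$. There are $g_i\in\partial f_i(\theta)$ and $\nu\in\partial\psi(\theta)$ with $\|\bar g+\nu\|\le\kappa$, where $\bar g$ is the average of the $g_i$. Let $\bar g_J$ be their average over $J$. For a uniformly random $J$,

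$$
\mathrm E_J\|\bar g_J-\bar g\|^2\le1/|J|\le3/m.
$$

Hence at least two thirds of all $J$ satisfy $\|\bar g_J+\nu\|\le\kappa+3/\sqrt m\le4\kappa$, and for these $\theta\in K_J$. One of them is good. By nonnegativity and (4), $\widehat B_{S_{J^c}}(\theta)\le2\widehat B_S(\theta)\le4\varepsilon$. Combining (2), (4) and (5) gives $R(\theta)-R(\theta_0)\le C\tau^2W$.

The excluded events have total probability at most $4e^{-t}=\alpha$. ∎

The split is needed because $\widehat\Sigma_S^\kappa$ depends on the data, so its small size alone does not rule out overfitting. Each of its points remains almost stationary for most halves of the sample, and the other half then serves as a test set. As in the double-sample argument of Vapnik and Chervonenkis (1971), the split occurs only in the proof.

**Proposition 9.** *For every penalty, $W\le\widetilde W\le2\min\{\sqrt W,\ m^{1/4}W\}$.*

*Proof.* The first inequality holds because $r_j\le r_1$. By Cauchy–Schwarz, $\sum_{j\le m}jr_j\le m(\sum_{j\le m}jr_j^2)^{1/2}$, so $\Gamma(\tilde r)^2\le r_1\Gamma(r)$. Also $r_1/\sqrt m\le\min\{r_1,W\}$. Hence $\widetilde W\le2\sqrt{r_1W}$, and it remains to use $r_1\le\min\{1,\sqrt m\,W\}$. ∎

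### 3.1 Examples

Section 4 shows that all the rates below are sharp for fixed $\alpha$.

**Example 1 (ridge penalty).** If $\lambda_j=1$ for all $j$, then $r_j\asymp m^{-1/2}$ and

$$
W=\widetilde W\asymp\frac1m+\frac{\min(d,m)}{m^{3/2}}.
$$

The ERM has excess risk $O(1/m)$ in every dimension, but a confidence set can match this rate only when $d=O(\sqrt m)$. Here the AERMs are optimal once their tolerance is reduced to order $1/m$.

**Example 2 (unpenalized intercept).** Let $d\ge m$, $\lambda_1=0$, and $\lambda_j=1$ for $j\ge2$. Then $r_1=1$ and the other $r_j$ are of order $m^{-1/2}$, so

$$
W\asymp m^{-1/2},\qquad\widetilde W\asymp m^{-1/4}.
$$

Both bounds in Proposition 9 are attained. To reach width $w$ in every dimension, the almost stationary points need order $w^{-2}$ observations, while the AERMs need order $w^{-4}$.

**Example 3 (smoothness penalty).** Let $d\ge m$ and $\lambda_j=j^p$ for a fixed $p>0$. Then $r_j\asymp m^{-1/2}j^{-p}$, and

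$$
W\asymp m^{-\min\{1,\;1/2+p\}},\qquad\widetilde W\asymp m^{-\min\{1,\;1/2+p/2\}}.
$$

Inference at rate $1/m$ is possible exactly when $p\ge1/2$. The AERMs achieve it exactly when $p\ge1$.

## 4. Limits on the Efficiency of Confidence Sets

The lower bounds use Feldman's (2016) maxima of hinge functions over a packing. We place one packing in each dyadic block of coordinates. For arbitrary procedures we also add a weak linear term, which makes a hidden point the exact risk minimizer while revealing little about it.

### 4.1 A Family of Hard Distributions

Every observation below has the form

$$
f(\theta)=\frac{\|\theta\|^2}{2\sqrt m}-\frac13\langle u,\theta\rangle+\frac13h(\theta),
$$

where $\|u\|\le1$, $h$ is convex and 1-Lipschitz, and $u$ and $h$ are independent. Since $m\ge9$, $f$ is 1-Lipschitz on $\Theta$. The penalized loss is

$$
\ell(\theta,f)=q(\theta)-\frac13\langle u,\theta\rangle+\frac13h(\theta),\qquad q(\theta)=\frac1{2\sqrt m}\sum_{j=1}^d\frac{\theta_j^2}{r_j}.
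$$

Let $\mathcal K=\{k:8\le k\le N,\ 2^k\le d\}$. For $k\in\mathcal K$, let $I_k=\{j:2^{k-1}<j\le2^k\}$ and $d_k=2^{k-1}\ge128$. Choose a set $X_k$ of unit vectors supported on $I_k$, with entries $\pm d_k^{-1/2}$ there, such that

$$
|X_k|\ge e^{d_k/8},\qquad\langle x,x'\rangle\le1/2\quad\text{for distinct }x,x'\in X_k.
$$

Greedy selection and Hoeffding's inequality give such a set.

Let $a$ be either $r$ or $\tilde r$. Take positive weights $\omega_k$ proportional to $2^ka_{2^k}$ with $\sum_{k\in\mathcal K}\omega_k^2=1$, and put

$$
s_k=\frac{\omega_ka_{2^k}}{48},\qquad p_k=\frac{d_k}{256m},\qquad T(a)=\sum_{k\in\mathcal K}p_ks_k.
$$

If $\mathcal K$ is empty, set $T(a)=0$. We have $\sum_kp_k\le1/256$, and $T(a)$ is a constant multiple of $m^{-1}(\sum_{k\in\mathcal K}4^ka_{2^k}^2)^{1/2}$. Since $a_1=r_1$, (1) gives

$$
\Gamma(a)\le C\,\big(T(a)+r_1/m\big). \tag{6}
$$

The function $h$ has *type $k$* with probability $p_k$, and is zero with the remaining probability. A function of type $k$ is

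$$
h(\theta)=\max_{x\in V}\big(\langle x,\theta\rangle-s_k/2\big)_+
$$

for a random subset $V\subseteq X_k$, where an empty maximum is zero. Every such $h$ is nonnegative, vanishes at the origin, and does not depend on the first coordinate.

For $v\in\prod_kX_k$, let $\theta_v=\sum_ks_kv_k$, which has norm at most $1/48$. By the packing property, a function of type $k$ satisfies

$$
h(\theta_v)=\frac{s_k}2\,\mathbf 1[v_k\in V]. \tag{7}
$$

We first define three distributions $\mathcal D_0,\mathcal D_+,\mathcal D_-$. In each, $V$ is a uniformly random subset of $X_k$, and $u=\sigma e_1$ for a random sign $\sigma$. The mean of $\sigma$ is $0$ under $\mathcal D_0$ and $\pm1/(16\sqrt m)$ under $\mathcal D_\pm$. The unique risk minimizers are $0$ and $\theta_\pm=\pm(r_1/48)e_1$, and

$$
q(\theta_\pm)=\frac{r_1}{2\cdot48^2\sqrt m}.
$$

**Lemma 10.** *Let $\mathcal C$ be valid. Under $\mathcal D_0$, each of $\theta_+$ and $\theta_-$ lies in $\mathcal C(S)$ with probability at least $1-\alpha-1/20$. If $\mathcal C$ has width at most $w$, then $w\ge c\,r_1/\sqrt m$.*

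*Proof.* A sign with mean $\beta$ has Kullback–Leibler divergence at most $\beta^2$ from a fair sign. Hence $\mathrm{KL}(\mathcal D_\pm^m\|\mathcal D_0^m)\le1/256$, and by Pinsker's inequality the total variation distance is below $1/20$. This proves the first claim.

Since $2\alpha+1/20<1$, the event $\theta_+\in\mathcal C(S)\subseteq\Theta_0^w$ has positive probability under $\mathcal D_0$. Therefore $w\ge q(\theta_+)$. ∎

### 4.2 Arbitrary Confidence Sets

**Theorem 11.** *If a valid procedure has width at most $w$, then $w\ge cW$.*

*Proof.* Take $a=r$. By Lemma 10 and (6), it suffices to show that $w\ge T(r)/24$ when $\mathcal K$ is nonempty.

For $v\in\prod_kX_k$, define $\mathcal D_v$ as follows. In a function of type $k$, let $V$ be a uniformly random subset of $X_k\setminus\{v_k\}$. For $j\in I_k$, let $u_j=\omega_kd_k^{-1/2}\sigma_j$, where the signs $\sigma_j$ are independent with

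$$
\mathrm E\sigma_j=\frac{r_{2^k}}{r_j}\cdot\frac{\operatorname{sign}(v_{k,j})}{16\sqrt m}.
$$

Set the other coordinates of $u$ to zero. Then $\|u\|=1$, $|\mathrm E\sigma_j|\le1/(16\sqrt m)$, and $\frac13\mathrm Eu=\nabla q(\theta_v)$. By (7), $h(\theta_v)=0$ almost surely. The risk under $\mathcal D_v$ therefore satisfies

$$
R_v(\theta)-R_v(\theta_v)=q(\theta-\theta_v)+\tfrac13\mathrm Eh(\theta).
$$

So $\theta_v$ is the unique risk minimizer. For any $v'$, another use of (7) gives

$$
R_v(\theta_{v'})-R_v(\theta_v)\ge\frac1{12}\sum_kp_ks_k\mathbf 1[v'_k\ne v_k]. \tag{8}
$$

Draw $v$ uniformly and $S\sim\mathcal D_v^m$. Then draw $v'$ from the conditional law of $v$ given $S$, using fresh randomness. The pairs $(v,S)$ and $(v',S)$ have the same law.

To bound the information in $S$ about $v_k$, compare $\mathcal D_v$ with the distribution in which the signs in $I_k$ are fair and the sets of type $k$ are uniform subsets of all of $X_k$. This distribution does not depend on $v_k$. Since the components of $v$ are independent,

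$$
I(v_k;S)\le I\big(v_k;S\mid(v_l)_{l\ne k}\big)\le m\Big(\frac{d_k}{256m}+p_k\log2\Big)\le\frac{d_k}{128}.
$$

Fano's inequality now yields

$$
\Pr[v'_k=v_k]\le\frac{d_k/128+\log2}{d_k/8}\le\frac18.
$$

By Markov's inequality, $\sum_kp_ks_k\mathbf 1[v'_k=v_k]\le T(r)/2$ with probability at least $3/4$. On that event, the right side of (8) is at least $T(r)/24$.

Validity, applied to $(v',S)$, gives $\theta_{v'}\in\mathcal C(S)$ with probability at least $1-\alpha$. The width bound, applied to $(v,S)$, shows that with probability at least $1-\alpha$ all members of $\mathcal C(S)$ have excess risk at most $w$ under $\mathcal D_v$. Since $2\alpha+1/4<1$, the three events intersect. Hence $w\ge T(r)/24$. ∎

### 4.3 Sublevel Sets of the Empirical Risk

The lower bound for AERMs holds for a larger class of procedures.

**Definition 12.** A *sublevel procedure* always returns an intersection of sets of the form

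$$
\Big\{\theta\in\Theta:\ \sum_{i=1}^m\beta_i\,\ell(\theta,f_i)\le\rho\Big\},\qquad\beta_1,\dots,\beta_m\ge0.
$$

Strict inequalities are also allowed. The weights, the thresholds and the number of sets may depend arbitrarily on the sample and on auxiliary randomness.

In particular, $\widehat\Theta_S^{\varepsilon(S)}$ is a sublevel procedure for every data-dependent tolerance $\varepsilon(S)$.

**Theorem 13.** *If a valid sublevel procedure has width at most $w$, then $w\ge c\widetilde W$.*

*Proof.* Take $a=\tilde r$ and sample from $\mathcal D_0$. By Lemma 10 and (6), it suffices to show that $w\ge T(\tilde r)/12$ when $\mathcal K$ is nonempty.

Call $v$ *unseen* if, for each $k$, $v_k$ belongs to none of the observed sets of type $k$. Given that there are $n_k$ observations of type $k$, their sets cover $X_k$ with probability

$$
(1-2^{-n_k})^{|X_k|}\le2^{n_k}/|X_k|.
$$

Since $\mathrm E2^{n_k}=(1+p_k)^m\le e^{d_k/256}$, an unseen $v$ exists with probability at least $1-\sum_ke^{-d_k/9}\ge99/100$.

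For every $v$,

$$
q(\theta_v)\le\frac1{2\sqrt m}\sum_k\frac{s_k^2}{r_{2^k}}=q(\theta_+),\qquad R(\theta_v)-R(0)\ge\frac{T(\tilde r)}{12}, \tag{9}
$$

where the second inequality follows from (7). If $v$ is unseen, then every observation satisfies

$$
\ell(\theta_v,f_i)=q(\theta_v)\le q(\theta_+)=\tfrac12\ell(\theta_+,f_i)+\tfrac12\ell(\theta_-,f_i).
$$

Any set in Definition 12 that contains $\theta_+$ and $\theta_-$ therefore contains $\theta_v$, and the same is true of intersections of such sets.

By Lemma 10, $\mathcal C(S)$ contains some $\theta_v$ with probability at least $1-2\alpha-1/10-1/100$. This exceeds $\alpha$, so (9) gives $w\ge T(\tilde r)/12$. ∎

Together with Theorem 8, Theorems 11 and 13 identify the two optimal widths as $W$ and $\widetilde W$, up to factors that depend only on $\alpha$.

## 5. Comparison to Inferential Models and Sample Splitting

The plausibility regions of Cella and Martin (2022), when built from the excess empirical risk, are sets of AERMs with a bootstrapped tolerance. The online confidence sets of Dey et al. (2024) are also sublevel sets of $\widehat R_S$. Their offline sets, and the basic split sets of Takatsu and Kuchibhotla (2025), are sublevel sets of the empirical risk on part of the sample. By Theorem 13, any valid calibration of these methods has width at least $c\widetilde W$.

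Studentized split sets, as used by Takatsu and Kuchibhotla, need a separate argument. Fix $J\subset\{1,\dots,m\}$, and let $\tilde\theta\in\Theta$ be any pilot estimate computed from the observations outside $J$. Let $\hat\sigma(\theta)$ be the empirical standard deviation of $\ell(\theta,f_i)-\ell(\tilde\theta,f_i)$ over $i\in J$. For a critical value $z$, the set is

$$
\mathcal C(S)=\Big\{\theta\in\Theta:\ \widehat R_{S_J}(\theta)-\widehat R_{S_J}(\tilde\theta)\le z\,\hat\sigma(\theta)/\sqrt{|J|}\Big\}.
$$

**Proposition 14.** *Let $|J|\ge50$ and $z\ge1/2$. If this procedure has width at most $w$, then $w\ge c\widetilde W$.*

*Proof.* Take $a=\tilde r$ and sample from $\mathcal D_0$. Using only the pilot, choose $\theta_*\in\{\theta_+,\theta_-\}$ so that $\delta=\langle\theta_*-\tilde\theta,e_1\rangle$ satisfies $|\delta|\ge r_1/48$. Consider three events.

- An unseen $v$ exists. This has probability at least $99/100$. (If $\mathcal K$ is empty, take $\theta_v=0$.)
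- The signs in $J$ satisfy $\delta\sum_{i\in J}\sigma_i\ge0$. This has probability at least $1/2$.
- For each of the two signs, at least a third of the observations in $J$ have that sign and have $h=0$. By Hoeffding's inequality, this has probability at least $0.85$.

All three occur with probability greater than $1/4$. In that case put $\theta=\theta_v+\theta_*$. Then

$$
\ell(\theta,f_i)-\ell(\tilde\theta,f_i)=q(\theta)-q(\tilde\theta)-\tfrac13\sigma_i\delta-\tfrac13h_i(\tilde\theta).
$$

By (9), the average of these differences over $J$ is at most $q(\theta)\le r_1/(48^2\sqrt m)$. Two values that differ by $2|\delta|/3$ each occur with frequency at least $1/3$, so $\hat\sigma(\theta)\ge|\delta|/4$. The threshold is therefore at least $r_1/(384\sqrt m)$, and $\theta\in\mathcal C(S)$.

The excess risk of $\theta$ is at least $q(\theta_+)+T(\tilde r)/12$, which is at least $c\widetilde W$ by (6). ∎

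In Example 2, all of these methods have width at least of order $m^{-1/4}$, whereas the almost stationary points have width of order $m^{-1/2}$. The other methods do apply more widely, since our construction uses convexity and a known Lipschitz constant.

## 6. Concluding Remarks and Future Work

For convex Lipschitz losses with a quadratic penalty, the confidence sets of Dey and Williams can be improved in two steps. Recalibrating the tolerance replaces the uniform convergence rate by $\widetilde W$. Replacing almost minimizers by almost stationary points then gives $W$, which no valid procedure can improve by more than a constant factor. Even this optimal width can exceed the excess risk of the ERM by a factor of order $\sqrt m$.

Several questions remain. Our upper and lower bounds differ by a factor of order $\log(1/\alpha)$, so we have not determined the best dependence on the confidence level. The lower bounds are worst-case over convex Lipschitz losses and use nonsmooth functions, and narrower sets may exist for a particular loss. Finally, the coverage argument for $\widehat\Sigma_S^\kappa$ works for any closed convex penalty, but our width analysis is specific to quadratic ones. The optimal width under an $\ell^1$ penalty or constraint is a natural next problem.
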